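# A Characterization of Shannon's Entropy by the Number of Escort Orders Needed to Identify a Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite distribution with $s$ distinct probabilities and known ordered multiplicities is determined by the Shannon entropies of any $s-1$ of its escort distributions. This article asks which other entropies have that property. Among entropies $\sum_i\phi(p_i)$ with $\phi$ concave, three times continuously differentiable on $(0,1)$, and Hölder continuous at $0$, none does, apart from affine rescalings of Shannon's. For every other such entropy and every $s\ge7$, two different distributions with $s$ distinct probabilities and the same ordered multiplicities agree at $2s-13$ or more escort orders. For Rényi and Tsallis entropies of any positive index other than one, multiplicities are not needed: two distributions on $K$ letters can agree at $(2-o(1))K$ orders. The resulting characterization of Shannon's entropy assumes no additivity, recursivity, or composition law.

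**Index Terms:** characterization of entropy, escort distribution, generalized Shannon's entropy, trace-form entropy, Rényi entropy, identifiability.

## I. Introduction

Shannon's entropy [1] can be applied to a distribution $p$ or to its escort of order $m$, whose probabilities are proportional to $p_i^m$. The latter quantity is the Generalized Shannon's Entropy (GSE) of [2]. It has been used to compare distributions whose labels are unrelated [3]. Any other entropy can be applied to the escort in the same way. The Rényi and Tsallis entropies give the two-parameter families studied by Bercher [4] and by Ghosh and Basu [5].

Characterizations that separate Shannon's entropy from its competitors usually prescribe how it behaves when systems are combined or split; see the survey [6]. Among continuous trace-form entropies, additivity selects Shannon's [7]. Under regularity assumptions, a general composition law selects the Tsallis family [8]. A separate literature characterizes distributions by finitely many symmetric statistics, such as power sums [9]–[11].

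J. Zhang [12] proved a result of the second kind for GSE. Any $K-1$ positive orders determine a distribution on $K$ letters up to permutation. Any $s-1$ orders suffice if it has $s$ distinct probabilities with known ordered multiplicities. These counts equal the number of unknowns, which might suggest that the choice of entropy is unimportant. This raises the question: for which entropies does the theorem remain true?

This article answers the question for *admissible* entropies $\sum_i\phi(p_i)$, meaning that $\phi$ is concave, $C^3$ on $(0,1)$, and $O(x^\gamma)$ at $0$ for some $\gamma>0$. In outline:

- **(i) (Doubling)** If an admissible entropy is not Shannon's up to an affine change, then for every $s\ge7$, some set of $2s-13$ orders fails for some multiplicity pattern with $s$ values.
- **(ii) (Characterization)** For any one fixed $s\ge12$, an admissible entropy is Shannon's up to an affine change if and only if every $s-1$ orders suffice for every pattern with $s$ values.
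- **(iii) (No Multiplicity)** For Rényi and Tsallis entropies of positive index $\alpha\ne1$, some sets of $(2-o(1))K$ orders fail even among distributions with $K$ distinct probabilities on $K$ letters.

These bounds do not weaken as the entropy approaches Shannon's. Statement (i) applies to arbitrarily small admissible perturbations of $-x\ln x$, and the factor $2$ in (iii) is the same for every $\alpha\neq1$.

Section II sets up the notation and reduces the problem to counting sign changes. Section III states Theorem III.1 and proves its three parts in Sections III-A, III-B, and III-C. Most of the work is in the four steps of Section III-A. Section IV lists what remains open.

## II. Preliminaries, Notation, and Background

**Definition II.1 (Admissible generator).** A function $\phi:(0,1)\to\mathbb R$ is *admissible* if it is concave and $C^3$, and $\phi(x)=O(x^\gamma)$ as $x\downarrow0$ for some $\gamma>0$. For a finite distribution $p$ with at least two letters and for $m>0$, put
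$$
p_i^{(m)}=\frac{p_i^m}{\sum_l p_l^m},\qquad H_\phi^{(m)}(p)=\sum_i\phi\big(p_i^{(m)}\big).
$$
The generator is of *Shannon type* if $\phi(x)=-ax\ln x+bx$ with $a>0$. In that case $H_\phi^{(m)}$ is $a$ times GSE plus $b$.

**Remark II.2.** The Tsallis generators $(x^\alpha-x)/(1-\alpha)$, with $\alpha>0$ and $\alpha\ne1$, are admissible. So is the Fermi–Dirac generator $-x\ln x-(1-x)\ln(1-x)$. Rényi entropy is a strictly increasing function of the Tsallis entropy of the same index, so the two distinguish the same distributions.

**Definition II.3 (Identification number).** For positive integers $\mathbf n=(n_1,\dots,n_s)$ with $s\ge2$, let $\Sigma^\downarrow_{\mathbf n}$ be the set of sorted distributions with $s$ distinct positive values, the $j$th largest occurring $n_j$ times. Let $R_\phi(\mathbf n)$ be the least $r$ such that
$$
p\longmapsto\big(H_\phi^{(m)}(p)\big)_{m\in M}
$$
is injective on $\Sigma^\downarrow_{\mathbf n}$ for **every** set $M$ of $r$ positive orders. Put $R_\phi(\mathbf n)=\infty$ if there is no such $r$.

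**Theorem II.4 (Zhang [12, Proposition 2.2 of the revised version]).** *If $\phi(x)=-x\ln x$, then $R_\phi(\mathbf n)=s-1$ for every $\mathbf n$ of length $s\geq2$.*

This result is used only for the "if" direction of Theorem III.1(ii).

**Definition II.5 (Configuration).** A *configuration* is a list of $s\ge2$ levels $(n_j,E_j,v_j)$. The *multiplicities* $n_j$ are positive integers, the *energies* $E_j$ are distinct reals, and the *velocities* $v_j$ are reals. It describes a distribution with $n_j$ letters of probability proportional to $e^{-E_j}$, together with a direction in which to move the energies.

Write
$$
Z(m)=\sum_jn_je^{-mE_j},\qquad t_j(m)=mE_j+\ln Z(m),\qquad W_j(m)=n_je^{-t_j(m)}.
$$
Under the escort of order $m$, one letter of level $j$ has *surprisal* $t_j>0$, and the whole level has *mass* $W_j$. A common shift of the energies changes neither. A configuration is *normalized* if $Z(1)=1$.

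Let
$$
\theta(t)=\phi'(e^{-t}),\qquad t>0.
$$
This function is nondecreasing and $C^2$. With $\langle x\rangle=\sum_jW_jx_j$, set $\bar v=\langle v\rangle$, $\bar\theta=\langle\theta(t)\rangle$, and
$$
F(m)=\big\langle(v-\bar v)\,\theta(t)\big\rangle=\sum_jv_jW_j\big(\theta(t_j)-\bar\theta\big).\tag{1}
$$
Differentiating the masses gives
$$
m\,\bar v'(m)=-\big\langle(v-\bar v)\,t\big\rangle.\tag{2}
$$
A function is said to have $r$ *sign changes* if it takes strictly alternating signs at some $r+1$ increasing points.

**Lemma II.6.** *If $F$ has $r\ge1$ sign changes, then two different members of $\Sigma^\downarrow_{\mathbf n}$ have equal $H^{(m)}_\phi$ at $r$ orders. Here $\mathbf n$ lists the multiplicities by increasing energy. In particular, $R_\phi(\mathbf n)\ge r+1$.*

*Proof.* Let $p_\zeta$ have energies $E_j+\zeta v_j$. At $\zeta=0$ one has $\partial_\zeta t_j=m(v_j-\bar v)$, and hence $\partial_\zeta H_\phi^{(m)}(p_\zeta)=-mF(m)$. For small $\zeta>0$, the distribution $p_\zeta$ lies in $\Sigma^\downarrow_{\mathbf n}$, and $H_\phi^{(m)}(p_\zeta)-H_\phi^{(m)}(p_0)$ alternates in sign at $r+1$ orders. Thus $p_\zeta\ne p_0$, and the difference has $r$ zeros. ∎

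Every construction below adjoins new levels to a configuration. If the new levels have total mass $\epsilon=\epsilon(m)$, each old surprisal increases by $\ell=-\ln(1-\epsilon)$. Let $\widetilde F$ and $\widetilde\theta$ denote $F$ and $\bar\theta$ for the enlarged configuration. The velocities in the last sum of (1) may be centered at any number, so
$$
\begin{aligned}
\widetilde F&=(1-\epsilon)\big\langle(v-\bar v)\theta(t+\ell)\big\rangle+\sum_{j\text{ new}}W_j(v_j-\bar v)\big(\theta(t_j)-\widetilde\theta\big),\\
\widetilde\theta&=(1-\epsilon)\big\langle\theta(t+\ell)\big\rangle+\sum_{j\text{ new}}W_j\theta(t_j).
\end{aligned}\tag{3}
$$
In (3), the brackets and $\bar v$ refer to the old configuration.

## III. Main Results

**Theorem III.1 (Uniqueness of Shannon's entropy).** *Let $\phi$ be admissible.*

*(i) (Doubling) If $\phi$ is not of Shannon type, then for every $s\ge7$ there is an $\mathbf n$ of length $s$ with*
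$$R_\phi(\mathbf n)\ge2s-12.$$

*(ii) (Characterization) Fix $s\ge12$. Then $R_\phi(\mathbf n)\le s-1$ for all $\mathbf n$ of length $s$ if and only if $\phi$ is of Shannon type.*

*(iii) (No Multiplicity) Suppose that $\phi''<0$ near $0$ and that, for some $\alpha>0$ with $\alpha\ne1$,*
$$
\lim_{x\downarrow0}\frac{\phi''(cx)}{\phi''(x)}=c^{\alpha-2}\qquad\text{for all }c>0.\tag{4}
$$
*If $\mathbf 1_K$ denotes the vector of $K$ ones, then*
$$
\liminf_{K\to\infty}\frac{R_\phi(\mathbf 1_K)}{K}\ge2.
$$
*This includes the Tsallis and Rényi entropies of every positive index $\alpha\ne1$.*

### A. Proof of Theorem III.1(i): Two sign changes per level

Suppose first that $\theta$ is constant on a half-line. Then $\phi(x)=bx$ near $0$. An escort probability at level $j$ is at most $1/n_j$. If all $n_j$ are large, then $H^{(m)}_\phi\equiv b$ on $\Sigma^\downarrow_{\mathbf n}$, and $R_\phi(\mathbf n)=\infty$.

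If $\theta$ is affine and nonconstant, then $\phi$ is of Shannon type. It may therefore be assumed throughout this subsection that
$$
\theta\text{ is not affine},\qquad \theta(t)<\theta_\infty:=\lim_{u\to\infty}\theta(u)\le\infty\quad\text{for all }t>0.
$$

The idea is as follows. In (3), a new level contributes a multiple of $v_j-\bar v(m)$. If $\bar v$ is moving where $F$ is small, this term can produce one sign change when it takes over and another when $\bar v$ passes $v_j$. For Shannon's entropy, (1) and (2) give $F=-m\bar v'$, so $\bar v$ is stationary wherever $F$ vanishes.

There are four steps:

1. $F(1)$ and $\bar v'(1)$ can be prescribed independently.
2. This suffices when $\limsup_{t\to\infty}\theta(t)/t=\infty$.
3. When $\theta(t)=O(t)$, six levels can make $F$ flat at $1$ while a corrected version of $\bar v$ keeps moving.
4. Adjoining $k$ levels to such a configuration gives $2k-1$ sign changes.

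#### 1) Proof of Step (1): Independence of $F(1)$ and $\bar v'(1)$

**Lemma III.2.** *There are three multiplicities and energies for which the linear map $v\mapsto(F(1),\bar v'(1))$ is onto $\mathbb R^2$.*

*Proof.* Let $\pi(x)=(-\ln x,\phi'(x))$. By (1) and (2), it suffices to find a distribution with three distinct values whose images under $\pi$ are not collinear. Suppose there is none.

Fix $c\in(0,1)$ and $x\in(0,c)\setminus\{c/2\}$. For large $n$, consider the distribution consisting of $x$, $c-x$, and $n$ copies of $(1-c)/n$. It shows that the line through $\pi(x)$ and $\pi(c-x)$ contains $\pi((1-c)/n)$ for all large $n$. This line is therefore independent of $x$. By continuity, it contains $\pi((0,c))$. Letting $c\uparrow1$ shows that $\theta$ is affine, a contradiction. ∎

#### 2) Proof of Step (2): The case $\limsup\theta(t)/t=\infty$

Put $\psi(t)=e^{-t}\theta(t)$. Concavity gives $x\phi'(x)\le\phi(x)$, so $0<\psi(t)=O(e^{-\gamma t})$ for large $t$. Lemma III.3 selects the energy and multiplicity of a new level, and Proposition III.4 adjoins such levels one at a time.

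**Lemma III.3.** *In this case, for each $\delta>0$ there are sequences $T\to\infty$, $n\in\mathbb N$, and $\tau\in[T+1,(1+2\delta)T]$ along which*
$$
ne^{-T}\to0,\qquad n\psi(\tau)\frac{\tau-T}{T}\to\infty,\qquad n\sup_{t\ge(1+2\delta)T}\psi(t)\to0.
$$

*Proof.* For large $T$, let
$$
J(T)=\max_{t\ge T+1}\psi(t)\frac{t-T}{T}.
$$
Then $J(T)=O(e^{-\gamma T})$, while $e^TJ(T)\ge\theta(T+1)/(eT)$ is unbounded.

Given $A>1$, choose a large $T_0$ with $e^{T_0}J(T_0)\ge A$ and $e^{\delta T_0}\ge A$. Put $T_i=(1+\delta)^iT_0$. Since $J(T_i)$ decays faster than any geometric sequence, there is a first $i$ with $J(T_{i+1})\le J(T_i)/A$. At the earlier steps $e^TJ(T)$ does not decrease, so $e^{T_i}J(T_i)\ge A$. Letting $A\to\infty$ gives a sequence $T\to\infty$ with
$$
\chi:=e^{-T}+J((1+\delta)T)=o(J(T)).
$$
Take $n=\lceil(\chi J(T))^{-1/2}\rceil$. Then $n\chi\to0$ and $nJ(T)\to\infty$.

For large $T$ and $t\ge(1+2\delta)T$,
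$$
2\delta\,\psi(t)\le\psi(t)\frac{t-T}{T}\le2(1+\delta)\,J((1+\delta)T).
$$
This proves the third limit. It also shows that a point $\tau$ attaining $J(T)$ lies below $(1+2\delta)T$. ∎

**Proposition III.4.** *In this case, for every $k\ge0$ there is a configuration with $k+3$ levels, $F(1)>0$, and $\bar v'(1)>0$, together with orders $m_0>\dots>m_{2k}>1$ such that $(-1)^iF(m_i)>0$.*

*Proof.* Lemma III.2 and continuity give the case $k=0$.

Suppose a normalized configuration is given for $k$. Choose $\delta,c>0$ such that $1+3\delta<m_{2k}$ and
$$
\bar v(m)-\bar v(1)\ge c(m-1)\qquad(1\le m\le1+3\delta).
$$
Adjoin the level $(n,T,\bar v(1))$, with $n$ and $T$ from Lemma III.3. Uniformly on $[1,m_0]$, its mass $W$ tends to $0$, and its surprisal satisfies
$$
t(m)=T+(m-1)(T+O(1))+o(1).\tag{5}
$$
By (3),
$$
\frac{\widetilde F(m)}{1-W(m)}=F(m)-\big(\bar v(m)-\bar v(1)\big)\,n\psi(t(m))+o(1).\tag{6}
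$$

At each old order $m_i$, (5) gives $t(m_i)\ge(1+2\delta)T$. The middle term of (6) tends to $0$ there, so the old signs persist. At $m=1$ that term vanishes, so $\widetilde F(1)>0$.

By (5) and continuity, there is an $m_{2k+1}\in(1,1+3\delta)$ with $t(m_{2k+1})=\tau$. It satisfies $m_{2k+1}-1\ge(\tau-T)/(2T)$. Lemma III.3 and (6) then give $\widetilde F(m_{2k+1})\to-\infty$.

The new mean velocity is $\bar v(1)+(1-W)(\bar v-\bar v(1))$, whose derivative at $1$ is positive. Fix a large $T$ in the sequence, and choose $m_{2k+2}>1$ close enough to $1$. ∎

Taking $k=s-3$ gives $2s-6$ sign changes, which is more than part (i) requires.

#### 3) Proof of Step (3): A flat configuration when $\theta(t)=O(t)$

For the rest of this subsection, $\theta(t)=O(t)$ as $t\to\infty$. Define the following $C^1$ functions of $m$:
$$
\omega=\frac1{\theta_\infty-\bar\theta},\qquad
\lambda=\big\langle(v-\bar v)\theta'(t)\big\rangle,\qquad
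B=\bar v-\omega\lambda,
$$
$$
\kappa=\omega\big(1+\omega\langle\theta'(t)\rangle\big),\qquad G=B-\kappa F.
$$
If $\theta_\infty=\infty$, then $\omega=\kappa=0$ and $G=B=\bar v$. In general, $B$ corrects $\bar v$ for the mass that new levels take from old ones.

The derivatives of $\theta$ need not be controlled everywhere, so some new levels will be placed at selected points. Put $\mu_L=(\theta(2L)-\theta(L))/L$, which is bounded for large $L$. Call $T\in[L-1,2L+1]$ a *quiet point for $L$* if
$$
|\theta'(T)|+|\theta''(T)|\le5\mu_L.\tag{7}
$$
Such a point exists. Choose $t_0\in(L,2L)$ with $\theta'(t_0)=\mu_L$. If $\mu_L=0$, take $T=t_0$. Otherwise, minimize $\theta'(t)+2\mu_L(t-t_0)^2$ over $|t-t_0|\le1$. Since $\theta'\ge0$, a minimizer $T$ is interior. It satisfies $\theta'(T)\le\mu_L$ and $|\theta''(T)|\le4\mu_L$.

**Lemma III.5.** *There is a configuration with three levels such that $F(1)=0$ and $G'(1)\ne0$.*

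*Proof.* If $\theta_\infty=\infty$, this follows from Lemma III.2. Otherwise let $\rho=\theta_\infty-\theta$. This function is positive, nonincreasing, and tends to $0$. With $V=\langle v\rho(t)\rangle/\langle\rho(t)\rangle$, one has $\omega=1/\langle\rho(t)\rangle$ and $\omega F=\bar v-V$. Hence
$$
G=V+\frac{\langle(v-V)\rho'(t)\rangle}{\langle\rho(t)\rangle}.\tag{8}
$$
On the region $g>0$, $y>\ln(1+e^{-g})$, define
$$
U(g,y)=\frac{e^{-g}\rho(y+g)}{\rho(y)+e^{-g}\rho(y+g)},\qquad Y=U+\partial_yU.
$$

Fix $(g,y)$ in this region, and put $w=1-e^{-y}(1+e^{-g})\in(0,1)$. Let $T$ be a quiet point for a large $L$. Put $n=\lceil we^T\rceil$, and define $y_L$ by
$$
e^{-y_L}(1+e^{-g})=1-ne^{-T}.
$$
Then $y_L\to y$ as $L\to\infty$. Consider the levels
$$
(1,0,0),\qquad(1,g,1),\qquad(n,T-y_L,v_3).
$$
They give $\ln Z(1)=y_L$, $t_3(1)=T$, and $W_3(1)\to w$. The coefficient of $v_3$ in $F(1)$ is $W_3(\langle\rho(t)\rangle-\rho(T))$, which has a positive limit. A bounded choice of $v_3$ therefore makes $F(1)=0$.

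The right side of (8) is a smooth function of the four averages $\langle\rho\rangle$, $\langle v\rho\rangle$, $\langle\rho'\rangle$, and $\langle v\rho'\rangle$. At $m=1$ they are bounded, the first is bounded away from $0$, and their derivatives in $m$ are $O(L)$. By (7), the third level contributes $O(\rho(L-1))$ to each average and $O(L\rho(L-1))$ to each derivative. Deleting its terms from the averages turns (8) into $Y(mg,\ln Z(m))$. Since $(\ln Z)'(1)=-wT+O(1)$,
$$
G'(1)=g\,\partial_gY(g,y_L)-\big(wT+O(1)\big)\,\partial_yY(g,y_L)+O\big(L\rho(L-1)\big).\tag{9}
$$
If $\partial_yY\ne0$ at some $(g,y)$, the middle term dominates for that choice, and the lemma follows.

Suppose instead that $Y=Y(g)$ does not depend on $y$. Solving $U+\partial_yU=Y$ gives
$$
U(g,y)=Y(g)+\beta(g)e^{-y}.
$$
Since $0<U\le1/(1+e^g)$, it follows that
$$
\frac{\rho(y+1)}{\rho(y)}=\frac{e\,U(1,y)}{1-U(1,y)}=q+O(e^{-y})
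$$
for some $q\in[0,1]$. If $q=1$, the product of these ratios at $y,y+1,\dots$ has a positive limit, contrary to $\rho\to0$. Thus $q<1$ and $\rho$ decays exponentially. Equation (9) now gives $G'(1)\to gY'(g)$.

It remains to show that $Y$ is not constant. Since $0\le Y(g)\le e^{-g}$, a constant $Y$ would be zero. Then $U(g,2)=U(g,1)/e$ for every $g>0$. This is impossible, because both $U(g,1)$ and $U(g,2)$ tend to $1/2$ as $g\downarrow0$. Choose $g$ with $Y'(g)\ne0$. ∎

Three single letters will now cancel $F'(1)$ and $F''(1)$.

**Proposition III.6.** *There is a configuration with six levels such that*
$$
F(1)=F'(1)=F''(1)=0,\qquad B'(1)\ne0.
$$

*Proof.* Normalize the configuration of Lemma III.5. Let $T_1,T_2,T_3$ be quiet points for $L,3L,9L$. Raise the old energies by $-\ln(1-\sum_ie^{-T_i})$, and adjoin the levels $(1,T_i,u_i)$. The enlarged configuration is normalized, so its new surprisals satisfy
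$$
t_i(1)=T_i,\qquad t_i'(1)=T_i+O(1),\qquad t_i''(1)=O(1).
$$
All estimates below are at $m=1$, as $L\to\infty$.

Both $F$ and $B$ are linear in the velocities. For the enlarged configuration they can be written as
$$
\widetilde F=F_0+\sum_iu_if_i,\qquad \widetilde B=B_0+\sum_iu_i\kappa_if_i,
$$
where $F_0$ and $B_0$ correspond to $u_1=u_2=u_3=0$, and
$$
D_i=\theta(t_i)-\bar\theta,\qquad f_i=e^{-t_i}D_i,\qquad
\kappa_i=\frac{1-\omega\big(\theta'(t_i)-\langle\theta'(t)\rangle\big)}{D_i}.
$$
In this last display, $\omega$ and the averages belong to the enlarged configuration.

The old surprisals and their first two derivatives change by $O(L^2e^{-L})$. By (7) and $\theta(t)=O(t)$, the new levels contribute $O(L^3e^{-L})$ to $\bar\theta$ and its first two derivatives. The same bound holds for their contribution to $\langle\theta'(t)\rangle$ and its first derivative. Consequently,
$$
F_0=O(L^3e^{-L}),\qquad F_0'\to F',\qquad F_0''\to F'',\qquad B_0'\to B',
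$$
where the limits refer to the three-level configuration.

If $\theta_\infty=\infty$, then $D_i\to\infty$ while $\theta'(T_i)$ and $\theta''(T_i)$ stay bounded. If $\theta_\infty<\infty$, then $D_i$ has a positive limit while those two derivatives tend to $0$. In both cases $D_i'/D_i=o(L)$ and $D_i''/D_i=o(L^2)$, and
$$
\frac{f_i'}{f_i}=-T_i+o(L),\qquad \frac{f_i''}{f_i}=T_i^2+o(L^2),\qquad \kappa_i\to\kappa,\qquad\kappa_i'=o(L).
$$

Put $z_i=u_if_i(1)$. The equations $\widetilde F=\widetilde F'=\widetilde F''=0$ become
$$
\sum_iz_i=-F_0,\qquad
\sum_iz_i\Big(\frac{T_i}L+o(1)\Big)=\frac{F_0'}L,\qquad
\sum_iz_i\Big(\frac{T_i^2}{L^2}+o(1)\Big)=-\frac{F_0''}{L^2}.
$$
The numbers $T_i/L$ are bounded and uniformly separated. This perturbed Vandermonde system therefore has a solution with $z_i=O(1/L)$. For that solution,
$$
\widetilde B'=B_0'+\sum_iz_i\Big(\kappa_i\frac{f_i'}{f_i}+\kappa_i'\Big)=B'-\kappa F'+o(1).
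$$
Since $F(1)=0$, the limit is $G'(1)\ne0$. ∎

#### 4) Proof of Step (4): From a flat configuration to $2k-1$ sign changes

**Proposition III.7.** *For every $k\ge1$, one can adjoin $k$ levels to the configuration of Proposition III.6 so that $\widetilde F$ has $2k-1$ sign changes.*

*Proof.* Normalize the configuration, and scale its velocities so that $B'(1)=1$. For $A>0$, put $\sigma_j=Aj$ and $c_j=e^{-Aj^2/2}$, and consider
$$
Q(u)=-\sum_{j=1}^kc_j(u+j)e^{-\sigma_ju}=-e^{Au^2/2}\sum_{j=1}^k(u+j)e^{-A(u+j)^2/2}.
$$
Fix $A$ so large that the $j$th term determines the sign at $u=-j\pm\frac14$ for every $j$. Then $Q$ has $2k-1$ sign changes in $|u|\le k+1$. The aim is to obtain $Q$ as a limit of positive multiples of $\widetilde F(1+u/L)$ as $L\to\infty$. All estimates are uniform for $|u|\le k+1$.

*Energies.* Put $h(t)=1/(\theta(t)-\bar\theta(1))$. For large $t$, this function is positive and nonincreasing, with limit $\omega(1)$. Let $d=\sigma_k(k+1)+1$. There are points $T_j=(\sigma_j+o(1))L$ such that
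$$
h(T_j-d)-h(T_j+d)=o(1/L).\tag{10}
$$
Indeed, for fixed $\delta>0$, the interval $[\sigma_jL,(\sigma_j+\delta)L]$ contains $\lfloor\delta L/(2d)\rfloor$ nonoverlapping windows of length $2d$. The total decrease of $h$ on this interval tends to $0$, so one window satisfies (10). Now let $\delta\to0$ sufficiently slowly.

Since $\theta(t)=O(t)$, one has $1/h(T_j)=O(L)$. Thus (10) also gives $h(t)/h(T_j)\to1$ for $|t-T_j|\le d$.

*Multiplicities.* By Taylor's theorem, $F(1+u/L)=o(L^{-2})$. Choose $\eta=\eta_L\to0$ so slowly that $\eta\ge1/L$ and $F(1+u/L)=o(\eta L^{-2})$. Adjoin levels $(n_j,T_j,v_j)$ with
$$
n_j=\Big\lceil\frac\eta L\,c_j\,h(T_j)\,e^{T_j}\Big\rceil
$$
and bounded velocities $v_j$, to be specified below. The quantity being rounded tends to infinity. At $m=1+u/L$, therefore,
$$
\epsilon=O(\eta/L),\qquad t_j=T_j+\sigma_ju+o(1),\qquad
W_j\big(\theta(t_j)-\bar\theta\big)=\frac\eta L\big(c_je^{-\sigma_ju}+o(1)\big).\tag{11}
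$$

In (3), this gives $\widetilde\theta=\bar\theta+O(\eta/L)$. The first term of $\widetilde F$ is $(1-\epsilon)F+\epsilon\lambda+O(\epsilon^2)$. Since $\epsilon=\sum_jW_j$ and $\eta^2=o(\eta)$,
$$
\widetilde F=\sum_{j=1}^kW_j\big(\theta(t_j)-\bar\theta\big)\Big[v_j-\bar v+\frac{\lambda}{\theta(t_j)-\bar\theta}\Big]+o(\eta L^{-2}).\tag{12}
$$

*Velocities.* Define
$$
\mathcal B(m,z)=\bar v(m)-\frac{\lambda(m)\,z}{1-z\big(\bar\theta(m)-\bar\theta(1)\big)}.
$$
This function is $C^1$ near $(1,\omega(1))$, and $\mathcal B(m,\omega(1))=B(m)$. The square bracket in (12) equals $v_j-\mathcal B(m,h(t_j))$. From (10), $h(T_j)\to\omega(1)$, and $B'(1)=1$,
$$
\mathcal B\big(1+u/L,\,h(t_j)\big)=\mathcal B\big(1,h(T_j)\big)+u/L+o(1/L).
$$
Take $v_j=\mathcal B(1,h(T_j))-j/L$. These velocities are bounded, and the bracket becomes $-(u+j+o(1))/L$. By (11) and (12),
$$
\frac{L^2}{\eta}\,\widetilde F(1+u/L)\longrightarrow Q(u).
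$$
For large $L$, the sign changes of $Q$ pass to $\widetilde F$. ∎

With $k=s-6$, Proposition III.7 gives $s$ levels and $2s-13$ sign changes. Together with Proposition III.4 and Lemma II.6, this proves Theorem III.1(i). ∎

**Remark III.8.** In both constructions, the orders of agreement can be taken arbitrarily close to $1$. Replacing the two distributions by their escorts of a common order rescales all these orders. Hence the failing set in (i) can be placed inside any prescribed open interval of positive orders.

### B. Proof of Theorem III.1(ii): The characterization

If $\phi$ is of Shannon type, Theorem II.4 gives $R_\phi(\mathbf n)=s-1$. Otherwise, part (i) gives an $\mathbf n$ with $R_\phi(\mathbf n)\ge2s-12$, and this is at least $s$ when $s\ge12$. ∎

**Remark III.9.** Some restriction at $0$ is necessary. Take the unbounded generator $\phi(x)=\ln x$, and let $K=\sum_jn_j$. Then
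$$
H^{(m)}_\phi(p)=-K\ln\sum_jn_je^{mx_j},
$$
where the $x_j$ are the log-probabilities, centered so that $\sum_jn_jx_j=0$. For two different members of $\Sigma^\downarrow_{\mathbf n}$, the function $\sum_jn_j\int_{x_j'}^{x_j}e^{mu}\,du$ vanishes at $m=0$ and at every order of agreement. It is the Laplace transform of a nonzero step function with at most $s-1$ sign changes. By Laguerre's rule of signs, it has at most $s-1$ real zeros. Thus any $s-1$ positive orders suffice for this generator too. This is the classical argument for power sums; see [9].

### C. Proof of Theorem III.1(iii): Distributions without multiplicity

Lemma III.10 constructs a block of letters with almost two sign changes per letter. Copies of the block are then placed at widely separated energy scales. The lemma uses the log-periodic oscillation of lacunary exponential series, which goes back to Hardy [13].

**Lemma III.10.** *Let $\alpha>0$, $\alpha\ne1$, and $0<c<2$. There is a sum*
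$$
P(x)=\sum_{j=1}^Na_je^{-\xi_jx},\qquad \sum_ja_j=0,
$$
*with distinct $\xi_j>0$, such that $P(x)-P(\alpha x)$ has at least $cN$ sign changes on $(0,\infty)$.*

*Proof.* Rescaling $x$ interchanges the statements for $\alpha$ and $1/\alpha$, so assume $\alpha>1$. Choose an odd $n\ge3$ with $2n/(n+1)>c$, and put $d=(\ln\alpha)/n$. Define $b_0,\dots,b_n$ by
$$
\sum_{j=0}^nb_jz^j=\frac{(1-z)(1+z^n)}{1+z}=1-2z+2z^2-\dots+2z^{n-1}-z^n.\tag{13}
$$
Then $\sum_jb_j=0$ and $\sum_j(-1)^jb_j=2n$.

Let $\Lambda(u)=\exp(-e^u)-\exp(-\alpha e^u)$. This function is $O(e^{-|u|})$, and telescoping gives $\sum_{l\in\mathbb Z}\Lambda(u+l\ln\alpha)=1$. Set
$$
S(u)=\sum_{l\in\mathbb Z}\sum_{j=0}^nb_j\,\Lambda\big(u+(2nl+j)d\big).
$$
Multiplying (13) by $1+z$ shows that
$$
S(u)+S(u+d)=\sum_{l\in\mathbb Z}\big[\Lambda(u+l\ln\alpha)-\Lambda(u+d+l\ln\alpha)\big]=0.
$$
The Mellin integral $\int_{\mathbb R}\Lambda(u)e^{zu}\,du=(1-\alpha^{-z})\Gamma(z)$ holds for $\operatorname{Re}z>-1$, $z\neq0$. Since $n$ is odd, it gives
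$$
\int_0^{2nd}S(u)e^{i\pi u/d}\,du=2n\big(1-\alpha^{-i\pi/d}\big)\Gamma(i\pi/d)=4n\,\Gamma(i\pi/d)\ne0.
$$
Hence $S(u_0)\ne0$ for some $u_0$, and $S(u_0-kd)=(-1)^kS(u_0)$ for every integer $k$.

For a positive integer $I$, take
$$
P(x)=\sum_{l=0}^{I-1}\sum_{j=0}^nb_j\exp\big(-e^{(2nl+j)d}x\big).
$$
This sum has $N=(n+1)I$ terms, and its coefficients add to $0$. The function $P(e^u)-P(\alpha e^u)$ is the part of $S(u)$ with $0\le l<I$.

At $u=u_0-kd$ with $k_0\le k\le2nI-k_0$, the omitted terms total $O(e^{-k_0d})$, uniformly in $I$. Fix $k_0$ so that this error is below $|S(u_0)|$. There are then $2nI-2k_0$ sign changes, which exceeds $cN$ for large $I$. ∎

*Proof of Theorem III.1(iii).* Fix $0<c<2$ and take $P$ from Lemma III.10. Let $x_0<\dots<x_r$, with $r\ge cN$, be points at which $P(x)-P(\alpha x)$ alternates in sign.

Consider any configuration of $K$ levels, all of multiplicity one, whose velocities sum to $0$. Adjoin the $N$ levels $(1,L\xi_j,a_j)$, and let $L\to\infty$. The velocities still sum to $0$. At each fixed order, (3) gives $\widetilde F\to F$, because $e^{-t}\theta(t)\to0$ as $t\to\infty$.

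At the order $x/L$, every old surprisal tends to
$$
y=\ln\Big(K+\sum_je^{-\xi_jx}\Big),
$$
and the new surprisals tend to $y+\xi_jx$. In the last sum of (1), the old levels cancel in the limit. Therefore
$$
\widetilde F(x/L)\longrightarrow \Psi_K(x):=e^{-y}\sum_ja_je^{-\xi_jx}\Big(\Delta_j-e^{-y}\sum_le^{-\xi_lx}\Delta_l\Big),
$$
where $\Delta_j=\theta(y+\xi_jx)-\theta(y)$. This limit depends on the old configuration only through $K$.

By the uniform convergence theorem for positive measurable regularly varying functions [14, Theorem 1.5.2], the limit (4) is uniform on compact subsets of $c\in(0,\infty)$. Since $\theta'(t)=-e^{-t}\phi''(e^{-t})$, it follows that $\theta'(y+t)/\theta'(y)\to e^{(1-\alpha)t}$ as $y\to\infty$, locally uniformly in $t$. Integration gives
$$
\frac{\Delta_j}{\theta'(y)}\longrightarrow\frac{e^{(1-\alpha)\xi_jx}-1}{1-\alpha},
\qquad
\frac{e^y\,\Psi_K(x)}{\theta'(y)}\longrightarrow\frac{P(\alpha x)-P(x)}{1-\alpha}
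\qquad(K\to\infty).
$$
Thus there is a $K_0\geq2$ such that $\Psi_K$ alternates at $x_0,\dots,x_r$ for all $K\ge K_0$.

For such $K$ and sufficiently large $L$, adjoining the block preserves any given finite set of strict signs of $F$. It also adds $r$ sign changes at smaller orders.

Given a large target size $K$, start with between $K_0$ and $K_0+N-1$ letters of distinct energies and zero velocity, their number being congruent to $K$ modulo $N$. Adjoin the block $\lfloor(K-K_0)/N\rfloor$ times. Lemma II.6 gives
$$
R_\phi(\mathbf 1_K)>r\Big\lfloor\frac{K-K_0}{N}\Big\rfloor.
$$
Hence $\liminf R_\phi(\mathbf 1_K)/K\ge c$, and $c<2$ was arbitrary. The Tsallis generator has $\phi''(x)=-\alpha x^{\alpha-2}$, so it satisfies (4). The Rényi case follows from Remark II.2. ∎

## IV. Conclusion

Among admissible trace-form entropies, only Shannon's, up to an affine change, identifies every distribution with $s$ values and known ordered multiplicities from an arbitrary set of $s-1$ escort orders. For any other admissible entropy, the corresponding guarantee requires at least $2s-12$ orders when $s\ge7$. For Rényi and Tsallis entropies, the same asymptotic factor of two already occurs when all probabilities are distinct.

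Three questions are left open. First, the multiplicities in Theorem III.1(i) are large. It is not shown that $R_\phi(\mathbf 1_K)=K-1$ for all $K$ by itself forces Shannon type; the Fermi–Dirac generator is a case not covered by part (iii). Second, the factor two is only a lower bound, and the true growth of $R_\phi(\mathbf 1_K)$ for Rényi entropy is not determined. Third, the failing orders are specially constructed. It would be useful to know which sets of $K-1$ orders do identify all distributions for a given non-Shannon entropy.
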